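# The Largest Quantum Speedup for Exact Selection in Multiproposal MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiproposal Markov chain Monte Carlo (MCMC) with the Tjelmeland correction draws a random offset, generates independent proposals around it and selects the next state. The QPMCMC2 algorithm of Lin et al. (2023) performs this selection on a quantum computer and gains quadratically from amplitude amplification. We determine how far such gains can go. We consider finite state spaces and all selection rules that make at most $Q$ quantum queries to the proposals per iteration and are *exact*, meaning that they preserve the conditional target given the offset whatever the proposal distribution. We prove two results. (1) For every target and observable, the autocorrelation time of such a rule is at least a universal constant times that of the classical algorithm with $\lceil(2Q)^{8/3}\rceil$ proposals, however many proposals are held in superposition. (2) The exponent $8/3$ is optimal. We construct a target, a Tjelmeland kernel and a nonreversible rule designed for them. To match this rule, exact classical rules need $\Omega(Q^{8/3})$ queries and reversible quantum rules need $\Omega(Q^{4/3})$.

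## 1 Introduction

Multiproposal MCMC (Tjelmeland, 2004) pays for faster mixing with $P$ target evaluations per iteration. Holbrook (2023) reduces this number to $\mathcal O(\sqrt P)$ by quantum optimization, at the price of a small error in the transition kernel. Lin et al. (2023) remove the error. Their algorithm, QPMCMC2, makes $\mathcal O(1)$ oracle calls and succeeds with a probability $R$ that has a lower bound independent of $P$. Amplitude amplification then gives a cost of $\mathcal O(R^{-1/2})$. They describe this as an exponential speedup in $P$ and suggest that nonreversible schemes may benefit similarly.

The number of proposals is only a means to a larger effective sample size, and a quantum computer need not imitate Barker's selection probabilities to obtain one. We therefore ask how many classical proposals $Q$ quantum queries can be worth. We keep the architecture of QPMCMC2: a Tjelmeland offset, a proposal oracle, exact invariance and a classical state after every iteration. The selection circuit is otherwise arbitrary.

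The closest earlier result is due to Pozza and Zanella (2024). Extending Peskun (1973), they show that a reversible classical scheme with $P$ proposals improves on Metropolis–Hastings by at most a factor $P$. Their bound counts proposals, so it does not limit a circuit that superposes arbitrarily many of them. Bertholom et al. (2026) order several specific classical schemes. On the quantum side, Ozols et al. (2013) determine the query complexity of quantum rejection sampling, and Orfi and Sels (2024) rule out a speedup for unital quantum proposals on a marked-item target. Cui et al. (2026) give numerical and experimental evidence that irreversibility helps when the proposals are themselves quantum. Incudini and Mazzola (2026) report super-quadratic gains for fully coherent walks with such proposals. In our setting the proposals are classical random variables, and only the selection is quantum.

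Grover search suggests that the answer is $Q^2$. For exact rules on finite spaces, it is $Q^{8/3}$. First, we show that no exact $Q$-query rule beats the classical algorithm with $\mathcal O(Q^{8/3})$ proposals by more than a constant factor, on any target and for any observable. Second, we construct an example that attains the bound, with performance measured by the worst observable. Third, we show that the example needs both quantum queries and irreversibility: the exponent is at most $2$ under detailed balance and at most $1$ for classical rules.

The rule in the example is valid for every proposal distribution, but it is tuned to one. It separates classes of selection rules, and we do not claim a speedup over all classical sampling algorithms.

## 2 Preliminaries

We introduce the class of algorithms, the measure of efficiency and the polynomial inequalities that we use.

### 2.1 Multiproposal MCMC and exact selection rules

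Let $\mathcal A$ be a finite set and $\pi:\mathcal A\to(0,\infty)$ a target, not necessarily normalized. A Tjelmeland kernel is a symmetric stochastic matrix $\bar q$ on $\mathcal A$.

> **Algorithm 1: An iteration with a $Q$-query selection rule**
>
> **Input:** the current state $x$; the number $M$ of proposals.
>
> 1. Draw an offset $c\sim\bar q(x,\cdot)$.
> 2. Let $\theta_1,\dots,\theta_M$ be independent with law $\nu=\bar q(c,\cdot)$.
> 3. Run a quantum algorithm, the *selection rule*, that makes at most $Q$ queries to $|p,z\rangle\mapsto|p,z\oplus\theta_p\rangle$.
> 4. Return the state that it outputs.

The rule may depend arbitrarily on $\pi$, $c$ and $x$, so target evaluations are free. We assume $Q\ge1$ and place no limit on $M$. A rule is *classical* if it reads at most $Q$ proposals, possibly adaptively.

Fix $c$. Let $K_\nu(x,y)$ be the probability that the rule outputs $y$ from $x$ when the proposals have law $\nu$, and define the *flow*
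$$F_\nu(x,y)=\pi_x\nu_xK_\nu(x,y).$$

**Definition 2.1.** A rule is *exact* if, for every offset and every distribution $\nu$ on $\mathcal A$,
$$\sum_xF_\nu(x,y)=\pi_y\nu_y\qquad\text{for all }y. \tag{1}$$
It is *reversible* if all these flows are symmetric.

Equation (1) says that the rule preserves the conditional law of the state given the offset. Requiring it for every $\nu$ makes the rule correct regardless of how the proposals are distributed. Without this requirement, a rule that knows $\pi$ could ignore the oracle altogether.

Barker's rule with $P$ proposals selects among $\theta_0=x,\theta_1,\dots,\theta_P$ with probabilities proportional to $\pi$. Writing $\mu_x=\pi_x\nu_x$, its flow for $x\ne y$ is
$$P\mu_x\mu_y\,\mathbb E\frac1{\pi_x+\pi_y+Y},\qquad Y=\sum_{p=1}^{P-1}\pi(\theta_p). \tag{2}$$
It is therefore reversible. We write $B_P$ for the resulting Markov kernel, and $K$ for the kernel of a general instance of Algorithm 1.

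QPMCMC2 also gives a reversible rule, with or without amplitude amplification, once its queries are capped. One keeps the offset and proposals fixed between attempts and stays at $x$ if all attempts fail. To define it for every $\nu$, one never enters or leaves a state that violates its assumed bound on target ratios.

### 2.2 Effective sample size and Dirichlet forms

Let $\langle f,g\rangle=\sum_x\pi_xf(x)g(x)$, with norm $\|\cdot\|$. An *observable* is a nonzero $h$ with $\langle h,1\rangle=0$. For irreducible $K$, define the autocorrelation times
$$T(K,h)=\frac{\langle h,(I-K)^{-1}h\rangle}{\|h\|^2},\qquad T(K)=\max_hT(K,h).$$
The effective sample size of $S$ iterations is $\mathrm{ESS}=S/(2T(K,h)-1)$. Hence $S/T(K,h)$ is within a factor $2$ of $\min(S,\mathrm{ESS})$.

For a fixed offset with flow $F=F_\nu$, put
$$\Lambda(f,g)=\sum_{x,y}F(x,y)f(x)\big(g(x)-g(y)\big),\qquad
\mathcal E(g)=\frac12\sum_{x,y}F(x,y)\big(g(x)-g(y)\big)^2 .$$
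Exactness gives $\Lambda(1,g)=0$ and $\Lambda(g,g)=\mathcal E(g)$. We write $\mathcal E_P$ for the form $\mathcal E$ of Barker's rule. The next lemma is the usual use of a sector condition (Varadhan, 1995).

**Lemma 2.2.** *Let $K$ be the irreducible kernel of an exact rule. Suppose that for every offset and all $f,g$,*
$$\Lambda(f,g)^2\le C\,\mathcal E_P(f)\,\mathcal E(g). \tag{3}$$
*Then $B_P$ is irreducible, and $T(B_P,h)\le C\,T(K,h)$ for every $h$.*

*Proof.* Since $\bar q$ is symmetric, $\pi_xK(x,y)$ is the sum of the flows over all offsets. Cauchy–Schwarz gives
$$\langle f,(I-K)g\rangle^2\le C\langle f,(I-B_P)f\rangle\langle g,(I-K)g\rangle.$$
Taking $g=f$ shows that $B_Pf=f$ forces $f$ to be constant, so $B_P$ is irreducible. Now take $f=(I-B_P)^{-1}h$ and $g=(I-K)^{-1}h$. ∎

### 2.3 The polynomial method

The output probabilities of a $Q$-query algorithm are polynomials of degree at most
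$$d:=2Q$$
in the indicators $\mathbf 1\{\theta_p=z\}$ (Beals et al., 2001). Averaging over the proposals shows that $K_\nu(x,y)$ is a polynomial of degree at most $d$ in $\nu$.

We use four classical facts (Szegő, 1975; Borwein and Erdélyi, 1995).

- **Markov's inequality.** A polynomial $p$ of degree at most $k$ satisfies $\max_{[0,1]}|p'|\le2k^2\max_{[0,1]}|p|$.
- **Bernstein's inequality.** A trigonometric polynomial $p$ of degree at most $k$ satisfies $\max|p'|\le k\max|p|$.
- **The Fejér–Riesz theorem.** A nonnegative trigonometric polynomial of degree at most $2k$ equals $|p|^2$ for a complex trigonometric polynomial $p$ of degree at most $k$.
- **Lukács's theorem.** A polynomial of degree at most $2k$ that is nonnegative on $[0,1]$ equals $a(v)^2+v(1-v)b(v)^2$ for real polynomials $a,b$ with $\deg a\le k$.

The two inequalities extend to vector-valued polynomials by taking inner products with unit vectors.

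## 3 Main Result: The Exponent 8/3

In this section we state the bound and its converse, discuss their significance, and prove the bound. Section 4 proves the converse.

**Theorem 3.1.** *Let $K$ be the irreducible kernel of an exact $Q$-query rule, for any $\pi$, $\bar q$ and $M$. For every integer $P\ge(2Q)^{8/3}$ and every observable $h$,*
$$T(B_P,h)\le2\cdot10^5\;T(K,h).$$

**Theorem 3.2.** *There is a constant $c_0>0$ with the following property. For every sufficiently large $Q$ there are a finite state space, a target $\pi$, a Tjelmeland kernel $\bar q$ and an exact $Q$-query rule with irreducible kernel $K$ such that*
$$T(B_P)\ge c_0\max\{1,Q^{8/3}/P\}\;T(K)\qquad\text{for every }P\ge1.$$

In Theorem 3.2, the quantum rule matches Barker's rule with arbitrarily many proposals, up to a constant. Barker's rule needs $\Omega(Q^{8/3})$ proposals to match it. The next proposition shows that neither irreversibility nor quantum access achieves this alone.

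**Proposition 3.3.** *Let $K$ be as in Theorem 3.1, and let $h$ be any observable.*

*(a) If the rule is classical, then $T(B_Q,h)\le2\,T(K,h)$.*

*(b) If the rule is reversible, then $T(B_{4Q^2},h)\le28\,T(K,h)$.*

Combining the three statements gives the following separation.

**Corollary 3.4.** *Take $\pi$, $\bar q$ and $K$ from Theorem 3.2. An exact rule whose kernel $K'$ satisfies $T(K')=\mathcal O(T(K))$ needs $\Omega(Q)$ queries. It needs $\Omega(Q^{4/3})$ queries if it is reversible, and $\Omega(Q^{8/3})$ if it is classical.*

### 3.1 Significance

#### 3.1.1 Limit on effective sample size

By (2), $\mathcal E_P\le P\mathcal E_1$, so Cauchy–Schwarz and Lemma 2.2 give $T(B_1,h)\le P\,T(B_P,h)$. Together with the theorems, this shows that the supremum of $T(B_1)/T(K)$ over all instances and exact $Q$-query rules is $\Theta(Q^{8/3})$.

In particular, $\mathcal O(1)$ oracle calls gain only a constant factor over a single proposal, however large $M$ is. An exponential saving in the number of proposals evaluated does not give an exponential gain in sampling efficiency.

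#### 3.1.2 Improvement over amplitude amplification

By Corollary 3.4, amplitude-amplified QPMCMC2 can be polynomially suboptimal within its own architecture.

The following informal calculation explains the exponent. Suppose that good proposals have probability $\eta\ll Q^{-2}$. Grover search finds one with probability $\varepsilon\approx Q^2\eta$. An exact rule can also drive a directed current of size $\varepsilon^3$ through the good states. It can make the direction persist for $Q^2$ moves, because it can address $Q^2$ common proposals individually. The resulting diffusivity $\varepsilon^3Q^2$ is of order one when $\eta=Q^{-8/3}$.

### 3.2 Exact kernels as polynomials

For the rest of Section 3 we fix an offset and an exact rule. Let $D_z$ denote differentiation with respect to $\nu$ in the direction $\mathbf 1_{\{z\}}-\nu$, so that $\sum_z\nu_zD_z=0$. Write $\|\phi\|_\nu^2=\sum_z\nu_z\phi(z)^2$.

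The polynomial method applies to the time reversal of the rule as well, although we have no circuit for it.

**Lemma 3.5.** *There are stochastic matrices $K^*_\nu$, polynomial of degree at most $d$ in $\nu$, with $F_\nu(x,y)=\pi_y\nu_yK_\nu^*(y,x)$. Both $H=K_\nu$ and $H=K^*_\nu$ have the following properties.*

*(a) For $x\ne y$, $H(x,y)\le d^2\nu_y$. Consequently,*
$$F_\nu(x,y)\le d^2\nu_x\nu_y\min(\pi_x,\pi_y). \tag{4}$$

*(b) If $\phi\ge0$ is supported on a set of $\nu$-mass at most $d^{-2}$, then for all $x$ and $g$,*
$$\sum_{z,y}\nu_z\phi(z)\,|D_zH(x,y)|\,|g(y)-g(x)|\le3d\,\|\phi\|_\nu\Big(\sum_yH(x,y)\big(g(y)-g(x)\big)^2\Big)^{1/2}.$$

*Proof.* Multiply monomials by powers of $\sum_z\nu_z$ to make $K_\nu(x,y)$ homogeneous of degree $d$. For $x\neq y$, equation (1) forces it to vanish when $\nu_y=0<\nu_x$. It is therefore divisible by $\nu_y$. Define
$$K_\nu^*(y,x)=\frac{\pi_x\nu_x}{\pi_y\nu_y}K_\nu(x,y).$$
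This is a polynomial of degree at most $d$. The matrix is stochastic in the interior of the simplex by (1), and on the boundary by continuity.

(a) We may assume $\nu_y<1$. On the segment from $\nu(\cdot\mid\mathcal A\setminus\{y\})$ to $\mathbf 1_{\{y\}}$, the polynomial $H(x,y)$ starts at zero and takes values in $[0,1]$. Markov's inequality, applied to $H(x,y)-\frac12$, bounds its slope by $d^2$.

(b) Write $H_y=H(x,y)$, and let $G$ be the square root on the right side. We first prove the bound without absolute values on the derivatives. This step is a polynomial form of the Heisenberg limit on Fisher information (Giovannetti et al., 2006).

Let $\psi$ have mean zero and variance one under $\nu$. Along the curve of distributions $\nu_z(\cos s+\psi(z)\sin s)^2$, each $H_y$ is a nonnegative trigonometric polynomial of degree at most $2d$. Write it as $|p_y(s)|^2$. Since $\sum_y|p_y|^2=1$, Bernstein's inequality gives $\sum_y|p_y'(0)|^2\le d^2$. Differentiating at zero gives
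$$\Big|\sum_z\nu_z\psi(z)D_zH_y\Big|\le\sqrt{H_y}\,|p'_y(0)|.$$
Centering and rescaling $\phi$, and applying Cauchy–Schwarz, we obtain
$$\sum_{z,y}\nu_z\phi(z)\,(D_zH_y)\,|g(y)-g(x)|\le d\|\phi\|_\nu G. \tag{5}$$

Next fix $z$. On the segment from $\nu$ to $\mathbf 1_{\{z\}}$, write $H_y=a_y(v)^2+v(1-v)b_y(v)^2$. The vector $(a_y)_y$ has norm at most one and degree at most $d/2$, so $\sum_ya'_y(0)^2\le d^4/4$. Moreover,
$$D_zH_y=2a_y(0)a_y'(0)+b_y(0)^2\ge-2\sqrt{H_y}\,|a_y'(0)|.$$
The negative parts thus satisfy $\sum_y(D_zH_y)_-\,|g(y)-g(x)|\le d^2G$. The support condition gives $\sum_z\nu_z\phi(z)\le\|\phi\|_\nu/d$. Combine these bounds with (5), using $|u|=u+2u_-$. ∎

### 3.3 The flow out of a rare set

We now fix $\nu$ and discard the states outside its support. The next lemma is the source of the exponent.

**Lemma 3.6.** *Let $U$ be a set with $\eta=\nu(U)\in(0,\frac12]$, and let $m=\mu(U^c)$. For every $g$,*
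$$|\Lambda(\mathbf 1_U,g)|\le\sum_{b\notin U}\mu_b\sum_{z\in U}\Gamma_b(z)+52\,d^2\eta^{3/4}\sqrt{m\,\mathcal E(g)},$$
*where*
$$\Gamma_b(z)=K_\nu^*(b,z)|g(z)-g(b)|+\nu_z\sum_y\big(|D_zK_\nu(b,y)|+|D_zK_\nu^*(b,y)|\big)|g(y)-g(b)|.$$

*Proof.* **Step 1: a double zero.** Let $\nu^v=(1-v)\nu(\cdot\mid U^c)+v\,\nu(\cdot\mid U)$, so that $\nu^\eta=\nu$. Keeping $\mu$ fixed, define the polynomial
$$X_g(v)=\sum_{b\notin U}\mu_b\Big[\sum_yK_{\nu^v}(b,y)\big(g(y)-g(b)\big)-\sum_{z\in U}K^*_{\nu^v}(b,z)\big(g(z)-g(b)\big)\Big].$$
Since $\Lambda(\mathbf 1_U,g)=-\Lambda(\mathbf 1_{U^c},g)$,
$$\Lambda(\mathbf 1_U,g)=X_g(\eta)+\sum_{b\notin U}\mu_b\sum_{z\in U}K^*_\nu(b,z)\big(g(z)-g(b)\big). \tag{6}$$
The definition of $K^*$ and exactness at $\nu^v$ give
$$\frac{1-v}{1-\eta}X_g(v)=\sum_{(x,y)\notin U\times U}F_{\nu^v}(x,y)\big(g(y)-g(x)\big)=-\sum_{x,y\in U}F_{\nu^v}(x,y)\big(g(y)-g(x)\big). \tag{7}$$
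By (4), the last sum is $\mathcal O(v^2)$ as $v\to0$. Hence $X_g(0)=X_g'(0)=0$ for every $g$.

**Step 2: a cubic remainder.** Apply Step 1 to $g_s=\mathbf 1\{g>s\}$. For each $b$, the two sums in the bracket have the same sign and absolute value at most one. So $|X_{g_s}|\le m$ on $[0,1]$, and three applications of Markov's inequality give $|X_{g_s}'''|\le8d^6m$. The trapezoid rule for $\int_0^\eta X'_{g_s}$ has error at most $\eta^3\max|X'''_{g_s}|/12$. Therefore
$$\big|X_{g_s}(\eta)-\tfrac\eta2X'_{g_s}(\eta)\big|\le d^6\eta^3m.$$
By (7), we also have
$$|X_{g_s}(\eta)|\le\Phi(s):=\sum_{(x,y)\notin U\times U}F(x,y)\,|g_s(y)-g_s(x)|.$$
Since $X_g=\int X_{g_s}\,ds$, these two bounds yield
$$|X_g(\eta)|\le\int\tfrac\eta2|X'_{g_s}(\eta)|\,ds+\int\min\{\Phi(s),d^6\eta^3m\}\,ds. \tag{8}$$
At $v=\eta$ we have
$$\frac\eta2\frac{\partial}{\partial v}=\frac1{2(1-\eta)}\sum_{z\in U}\nu_zD_z,$$
and the prefactor is at most one. Also $\int|g_s(y)-g_s(b)|\,ds=|g(y)-g(b)|$. Thus the first integral in (8) and the sum in (6) together contribute at most $\sum_{b\notin U}\mu_b\sum_{z\in U}\Gamma_b(z)$.

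**Step 3: few levels carry a large flow.** Let $Z=\{s:\Phi(s)>\lambda\}$, where $\lambda>0$. We claim that its Lebesgue measure satisfies
$$|Z|\le13\,(d^2m)^{1/4}\lambda^{-3/4}\sqrt{\mathcal E(g)}. \tag{9}$$
Since $\Phi\le2m$, we may assume that $\beta:=\sqrt{\lambda/(2d^2m)}\le1$. The measure $\sigma=\nu+\mu\mathbf 1_{U^c}/m$ has mass $2$. By (4), $F(x,y)\le d^2m\,\sigma_x\sigma_y$ whenever $x\ne y$ and $(x,y)\notin U\times U$.

Cut the real line at the quantiles of $g$ under $\sigma$. This gives at most $2/\beta+1\le3/\beta$ open intervals $I$, each with $\sigma(g\in I)\le\beta$. Put $\ell_I=|Z\cap I|$. When $\ell_I>0$, choose $s_I\in Z\cap I$ with at least a third of the measure of $Z\cap I$ on each side.

Pairs with both $g$-values in $I$ contribute at most $d^2m\beta^2=\lambda/2$ to $\Phi(s_I)$. So a flow of at least $\lambda/2$ crosses level $s_I$ on pairs with a value outside $I$. For such a pair, the interval between $g(x)$ and $g(y)$ meets $I$ in length at least $\ell_I/3$. For any pair, $(g(x)-g(y))^2$ is at least the sum over $I$ of the squared lengths of these intersections. Hence
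$$2\mathcal E(g)\ge\sum_I\frac\lambda2\Big(\frac{\ell_I}3\Big)^2 .$$
Cauchy–Schwarz gives $|Z|\le6\sqrt{3\mathcal E(g)/(\beta\lambda)}$, which implies (9).

The second integral in (8) equals the integral of $|Z|$ over $0<\lambda<d^6\eta^3m$. By (9), it is at most $52\,d^2\eta^{3/4}\sqrt{m\,\mathcal E(g)}$. ∎

### 3.4 Comparison with Barker's rule

Label the states so that $\pi_1\ge\pi_2\ge\cdots$. For $P\ge2$, continuity gives a $t>0$ such that the weights $\omega_x=\nu_x\min(\pi_x,t)$ sum to $t/P$. This truncation resembles that of the rejection sampling chain of Tierney (1994). Let $r\ge0$ be the number of states with $\pi_x>t$. Then
$$\sum_{k\le r}\nu_k\le\frac1P,\qquad\sum_{b>r}\mu_b\le\frac tP. \tag{10}$$
Adding a constant to $f$ changes neither side of (3), so we assume $\sum_x\omega_xf(x)=0$. Define
$$N(f)=\sum_x\omega_xf(x)^2+P\sum_{i<k\le r}\nu_i\mu_k\big(f(i)-f(k)\big)^2 .$$

**Lemma 3.7.** $N(f)\le14\,\mathcal E_P(f)$.

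*Proof.* Put $a=\max(\pi_x,\pi_y,t)$. For $0\le s\le1/a$,
$$\mathbb E\,e^{-s\pi(\theta_1)}\ge1-\mathbb E\min\{1,\pi(\theta_1)/t\}=1-1/P.$$
Therefore
$$\mathbb E\frac1{\pi_x+\pi_y+Y}\ge\int_0^{1/a}e^{-2as}(1-1/P)^{P-1}ds\ge\frac1{7a}.$$
By (2), $7\mathcal E_P(f)$ dominates the sum of $(P\mu_x\mu_y/a)(f(x)-f(y))^2$ over unordered pairs. This sum dominates the second term of $N(f)$, since $a=\pi_i$ when $i<k\le r$. It also dominates the first term, since $\mu_x\mu_y/a\ge\omega_x\omega_y/t$ and
$$\sum_x\omega_xf(x)^2=\frac Pt\sum_{x<y}\omega_x\omega_y\big(f(x)-f(y)\big)^2.\qquad∎$$

We can now prove the main bound. We decompose $f$ along the ordering by weight, as Liu (1996) does for the independence sampler.

*Proof of Theorem 3.1.* Write $N=N(f)$ and $\mathcal E=\mathcal E(g)$. For $1\le k\le r$, let $U_k=\{1,\dots,k\}$, let $\bar f_k$ be the $\nu$-average of $f$ on $U_k$, and set
$$\eta_k=\nu(U_k),\qquad m_k=\mu(U_k^c),\qquad V_k=\sum_{i\le k}\nu_i\big(f(i)-\bar f_k\big)^2.$$
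By convention, let $\eta_{r+1}=\infty$, $\bar f_{r+1}=0$, and $V_b=\sum_{i\le r}\nu_if(i)^2$ for every $b>r$. For $k\le r$, put
$$\delta_k=\bar f_k-\bar f_{k+1},\qquad\Delta_k=\frac1{\eta_k}-\frac1{\eta_{k+1}},\qquad e_k=\frac{\delta_k^2}{\Delta_k}.$$
The updating formula for a weighted variance gives $V_{k+1}-V_k=e_k$, and $V_1=0$. Consequently,
$$\sum_{k\le r}e_km_k=\sum_b\mu_bV_b\le\frac NP. \tag{11}$$
The inequality uses (10) for the terms $b>r$, and $V_b\le\sum_{i<b}\nu_i(f(i)-f(b))^2$ for the terms $b\le r$.

Decompose
$$f=f_0+\sum_{k\le r}\delta_k\mathbf 1_{U_k},$$
where $f_0(k)=f(k)-\bar f_k$ for $k\le r$ and $f_0(b)=f(b)$ for $b>r$. Lemma 3.6 applies to each $U_k$ by (10), and gives
$$|\Lambda(f,g)|\le|\Lambda(f_0,g)|+\sum_b\mu_b\sum_z\phi_b(z)\Gamma_b(z)+52\,d^2\sqrt{\mathcal E}\sum_{k\le r}|\delta_k|\eta_k^{3/4}\sqrt{m_k}, \tag{12}$$
where $\phi_b(z)=\sum_{z\le k\le\min(b-1,r)}|\delta_k|$. We bound the three terms in turn.

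**First term.** By Cauchy–Schwarz,
$$\Lambda(f_0,g)^2\le2\mathcal E\sum_xf_0(x)^2\sum_{y\ne x}F(x,y).$$
The states $x>r$ contribute at most $N$ to the sum. For $k\le r$, inequality (4) bounds the inner sum by $d^2\nu_k(\pi_k\eta_k+m_k)$. Jensen's inequality gives $\eta_kf_0(k)^2\le\sum_{i<k}\nu_i(f(i)-f(k))^2$, so the terms with $\pi_k\eta_k$ contribute at most $d^2N/P$.

For the terms with $m_k$, note that $f_0(1)=0$ and that $\nu_kf_0(k)^2\le V_k-V_{k-1}=e_{k-1}$ for $k\ge2$. By (11), they also contribute at most $d^2N/P$. Since $P\ge d^2$, the first term of (12) is at most $\sqrt{6N\mathcal E}$.

**Second term.** We use Hardy's inequality in the form
$$\int_0^\infty\Big(\int_s^\infty\frac{\psi(u)}u\,du\Big)^2ds\le4\int_0^\infty\psi(u)^2du .$$
Take $\psi(u)=|\delta_k|/(\Delta_ku)$ on $(\eta_k,\eta_{k+1})$ for $k\le\min(b-1,r)$, and zero elsewhere. Then $\int\psi^2=V_b$. For $z\le r$, the inner integral is at least $\phi_b(z)$ on $(\eta_z-\nu_z,\eta_z)$. Hence $\|\phi_b\|_\nu^2\le4V_b$.

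The function $\phi_b$ vanishes at $b$, and its support has mass at most $1/P\le d^{-2}$. Let $G_b^2=\sum_yK_\nu(b,y)(g(y)-g(b))^2$, and define $G_b^*$ in the same way from $K_\nu^*$. Lemma 3.5(a) with Cauchy–Schwarz handles the first part of $\Gamma_b$, and Lemma 3.5(b) handles the rest:
$$\sum_z\phi_b(z)\Gamma_b(z)\le d\|\phi_b\|_\nu(3G_b+4G_b^*).$$
Both $\sum_b\mu_bG_b^2$ and $\sum_b\mu_b(G_b^*)^2$ equal $2\mathcal E$. By (11), the second term is at most
$$7d\sqrt{2\mathcal E}\sqrt{4N/P}\le14\sqrt{2N\mathcal E}.$$

**Third term.** Since $\eta_k\le1/P$,
$$\sum_{k\le r}\eta_k^{3/2}\Delta_k\le\int_0^\infty\frac{\min(s,1/P)^{3/2}}{s^2}\,ds=3P^{-1/2}.$$
By Cauchy–Schwarz and (11), the third term is at most $52\,d^2P^{-3/4}\sqrt{3N\mathcal E}$. The hypothesis $P\ge d^{8/3}$ says exactly that $d^2P^{-3/4}\le1$.

Adding the three bounds gives $|\Lambda(f,g)|\le113\sqrt{N\mathcal E}$. By Lemma 3.7, condition (3) holds with $C=14\cdot113^2<2\cdot10^5$. Lemma 2.2 completes the proof. ∎

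*Proof of Proposition 3.3.* (a) The proposals are independent, so we may assume that the rule receives $\theta_1,\dots,\theta_Q$ and shuffles them before use. Let $p(\theta_0;\theta_1,\dots,\theta_Q)$ be the conditional mean of $g(\theta_0)-g(\text{output})$. Take $\theta_0,\dots,\theta_Q$ independent with law $\nu$.

By exactness, the symmetric function $\sum_i\pi(\theta_i)p(\theta_i;\theta_{-i})$ has mean zero for every $\nu$. Its mean is a homogeneous polynomial in $\nu$ whose coefficients are positive multiples of its values. The function therefore vanishes identically.

Let $\bar f$ be the $\pi$-weighted average of $f(\theta_0),\dots,f(\theta_Q)$. Since $\bar f$ is symmetric,
$$\Lambda(f,g)=\mathbb E\big[\pi(\theta_0)\,(f(\theta_0)-\bar f)\,p\big].$$
Exchangeability gives $\mathbb E[\pi(\theta_0)(f(\theta_0)-\bar f)^2]=\mathcal E_Q(f)$, and Jensen's inequality gives $\mathbb E[\pi(\theta_0)p^2]\le2\mathcal E(g)$. So (3) holds with $P=Q$ and $C=2$.

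(b) Take $P=d^2$. By (4), the pairs inside $\{1,\dots,r\}$ contribute at most the second term of $N(f)$ to $\mathcal E(f)$. On the remaining pairs, the flow out of any state $x$ is at most $\omega_x$. This is immediate for $x>r$, and follows from (4) and (10) for $x\le r$. These pairs therefore contribute at most $2\sum_x\omega_xf(x)^2$.

Thus $\mathcal E(f)\le2N(f)\le28\,\mathcal E_P(f)$. Reversibility gives $\Lambda(f,g)^2\le\mathcal E(f)\mathcal E(g)$, and (3) follows. ∎

## 4 Case Study: A Ring of Modes

In this section we prove Theorem 3.2. We specify the target and the Tjelmeland kernel, construct the selection rule, and then analyze the autocorrelation times.

The resulting chain behaves like the lifted walk of Diaconis et al. (2000), which circles a ring and rarely changes direction. The difficulty is that exactness forces every current to close up within the proposals of a single offset. We close it along a long path, so that it has little effect on the direction.

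### 4.1 Target and Tjelmeland kernel

Let $n$ be a large odd integer and $L=2\lfloor n^2/80\rfloor$. For each $i\in\mathbb Z/L\mathbb Z$, *block* $i$ consists of the states $(i,j,\pm)$ with $0\le j\le L$. The two states with a common $j$ form the *column* $(i,j)$. The states with $j=0$ are the *gates*.

Even blocks are *light*, with $\pi=1$ on each state. Odd blocks are *heavy*, with $\pi=w$ on each state, where $w\ge2$ is chosen below. There are also $L$ *hubs* $c_i$, each with $\pi=1$.

The following table defines a distribution $\nu^i$ on blocks $i$ and $i+1$ and the hub $c_i$. It also assigns an odd integer $n_z$ to each state.

| State $z$ | $\nu^i_z$ | $n_z$ |
|---|---|---|
| light gate | $1/4$ | $3$ |
| other light state | $\sin^2(90^\circ/n)$ | $n$ |
| heavy gate | $n^{-8/3}$ | $n$ |
| other heavy state | $n^{-8/3}/L$ | $n$ |
| hub $c_i$ | the remaining mass | $1$ |

The light block has mass less than $5/8$ and the heavy block has mass $4n^{-8/3}$. So the hub has mass at least $1/4$.

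Set $\bar q(c_i,z)=\bar q(z,c_i)=\nu^i_z$. A state $z$ other than a hub is adjacent to two hubs, with total mass at most $1/2$. Put its remaining mass on $\bar q(z,z)$. Then $\bar q$ is a Tjelmeland kernel.

### 4.2 The selection rule

The rule stays at the current state $x$ unless the offset is a hub $c_i$ and $\nu^i_x>0$. We describe it in that case. All implied constants are absolute.

#### 4.2.1 Quantum coins

Let $\rho$ be the empirical distribution of $\theta_0=x,\theta_1,\dots,\theta_M$. Write $\rho_z=\sin^2\vartheta_z$, and put
$$\alpha_z=\sin^2(n_z\vartheta_z).$$
Let $\alpha_z^\circ$ be the value of $\alpha_z$ at $\rho=\nu^i$. It is positive on the support of $\nu^i$. It equals $1$ on the light block, and it is at least $n^{-2/3}/3$ at the heavy gates.

**Lemma 4.1.** *For all states $y,z$, possibly equal, each of*
$$\alpha_z,\qquad\frac{\alpha_x}{n_x^2\rho_x},\qquad\Big(\frac{\alpha_y+\alpha_z-\alpha_y^\circ-\alpha_z^\circ}2\Big)^2$$
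*is exactly the acceptance probability of a circuit with $\mathcal O(n)$ queries.*

*Proof.* The first two circuits are those of Brassard et al. (2002). For the first, start from the uniform superposition over $p\in\{0,\dots,M\}$, apply $(n_z-1)/2$ Grover iterations that mark $\theta_p=z$, and test the result.

For the second, mark $\theta_p=x$. The initial state is a combination of eigenvectors of the Grover iterate with eigenvalues $e^{\pm2\mathrm i\vartheta_x}$. Apply the $j$th power of the iterate, controlled on a uniform superposition of $0\le j<n_x$. Accept if the control register is still in that superposition. The acceptance probability is
$$\Big|\frac1{n_x}\sum_je^{2\mathrm ij\vartheta_x}\Big|^2=\frac{\alpha_x}{n_x^2\rho_x}.$$

For the third, use a control qubit to choose evenly between the first circuits for $y$ and $z$. This gives a unitary $V$ that sets a flag with probability $a=(\alpha_y+\alpha_z)/2$. Put $b=(\alpha_y^\circ+\alpha_z^\circ)/2$. Let $D$ multiply flagged states by $1-b$ and unflagged states by $-b$. This contraction is implemented by rotating one ancilla. Apply $V^\dagger DV$ and accept if all registers are zero. The accepting amplitude is $a(1-b)-(1-a)b=a-b$. ∎

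We call these probabilities *coins*. The third vanishes at $\rho=\nu^i$ without vanishing nearby. Coins with such an interior zero are impossible classically, and they underlie the quantum Bernoulli factory of Dale et al. (2015).

#### 4.2.2 The flow

Arrange the columns
$$(i,L),\dots,(i,0),(i+1,0),\dots,(i+1,L)$$
as a ladder. *Rails* join states of equal sign in consecutive columns, and a *rung* joins the two states of each column.

Put $u_z=\alpha_z/\alpha_z^\circ$ and $J=\kappa/n^2$, where $\kappa>0$ is a small absolute constant. Give each square of the ladder the weight
$$J\prod_{z\in\text{square}}u_z(2-u_z).$$
The one exception is the middle square, with light gates $b,b'$ and heavy gates $z,z'$. Give it the weight
$$J\,u_b(2-u_b)\,u_{b'}(2-u_{b'})\;u_zu_{z'}(3-u_z-u_{z'}). \tag{13}$$
At $\alpha=\alpha^\circ$, every weight equals $J$ and has zero gradient in $\alpha$. Weight (13) has degree only three in the heavy variables, matching the cubic remainder in Lemma 3.6.

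Send each square's weight around its boundary, forward along the $+$ rail and backward along the $-$ rail. Let $A(x,y)=-A(y,x)$ be the resulting net current. Then $\sum_yA(x,y)=0$ for every $x$ and every $\alpha$.

Orient each edge $(x,y)$ arbitrarily, and write $A(x,y)=\alpha_x\alpha_y\,p(\alpha)$. Here $p$ is a polynomial of degree at most six in at most six variables. Let $|p|_1$ be the sum of the absolute values of its coefficients. We split $p=p^+-p^-$ into nonnegative combinations of products of $\mathcal O(1)$ coins, with coefficients summing to $\mathcal O(|p|_1)$.

- On the rails and the two end rungs, separate the monomials by sign.
- On an inner rung, $A$ is a difference of two weights, so $p$ and its gradient vanish at $\alpha^\circ$. With $\beta=\alpha-\alpha^\circ$, Taylor expansion gives $p=\sum_{z,z'}\beta_z\beta_{z'}\,p_{zz'}(\alpha)$. Since $\alpha^\circ$ has entries in $[0,1]$, we have $\sum|p_{zz'}|_1=\mathcal O(|p|_1)$. Substitute
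$$\beta_z\beta_{z'}=2\Big(\frac{\beta_z+\beta_{z'}}2\Big)^2-\frac{\beta_z^2}2-\frac{\beta_{z'}^2}2,$$
expand each $p_{zz'}$ into monomials, and separate the terms by sign. Every term contains a coin of the third kind, so $p^+(\alpha^\circ)=p^-(\alpha^\circ)=0$.

Define
$$\widehat F_\rho(x,y)=\alpha_x\alpha_yp^+,\qquad\widehat F_\rho(y,x)=\alpha_x\alpha_yp^-.$$
Finally, attach the hub to the state $z=(i',L,+)$, where $i'\in\{i,i+1\}$ is the light block, by setting $\widehat F_\rho(c_i,z)=\widehat F_\rho(z,c_i)=Ju_{c_i}u_z$. All other entries are zero. For every $\rho$, the flow $\widehat F_\rho$ is nonnegative and has equal inflow and outflow at each state.

#### 4.2.3 Implementation and exactness

The rule should move from $x$ to $y\ne x$ with probability $\widehat F_\rho(x,y)/(\pi_x\rho_x)$. This has the form
$$\frac{n_x^2}{\pi_x}\cdot\frac{\alpha_x}{n_x^2\rho_x}\cdot\alpha_y\cdot p^\pm(\alpha), \tag{14}$$
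where $p^\pm$ is a constant at most $4J$ on the hub edge. So it is a nonnegative combination of products of $\mathcal O(1)$ coins. We check that the coefficients, summed over the neighbors $y$ of $x$, total at most one.

- If $x$ is a hub or a light state other than a gate, every relevant $\alpha_z^\circ$ is at least $1/4$. The total is $\mathcal O(n^2J)=\mathcal O(\kappa)$.
- If $x$ is a light gate, then $n_x=3$. The coefficients of (13), as a polynomial in $\alpha$, are $\mathcal O(J(n^{2/3})^3)$. The total is again $\mathcal O(\kappa)$.
- If $x$ is heavy, the total is at most $n^{\mathcal O(1)}/w$.

We fix $\kappa$ small enough and then $w=n^{\mathcal O(1)}$ large enough.

> **Algorithm 2: Selection at the hub $c_i$**
>
> **Input:** the current state $x$; the proposal oracle.
>
> 1. Choose a neighbor $y$ and one term of (14), with probability equal to the coefficient of that term. With the remaining probability, return $x$.
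> 2. Flip the coins of that term independently, using Lemma 4.1.
> 3. Return $y$ if all of them accept, and $x$ otherwise.

Algorithm 2 makes at most $C_0n$ queries, for an absolute constant $C_0$. Because of the coin $\alpha_y$, it only moves to states that were proposed.

To check exactness, let $\theta_0,\dots,\theta_M$ be independent with any law $\nu$. Exchangeability gives $\Pr(\theta_0=x\mid\rho)=\rho_x$. Hence, for $x\ne y$,
$$F_\nu(x,y)=\mathbb E\,\widehat F_\rho(x,y). \tag{15}$$
The right side has equal inflow and outflow at each state, which is (1).

### 4.3 Autocorrelation analysis

As $M\to\infty$, equation (15) shows that the flow at hub $c_i$ tends to $\widehat F_{\nu^i}$. Let $K_\infty$ be the limiting kernel of the whole chain. From now on we count each hub as part of the light block to which it is attached. Let $W=(2L+2)w$ be the target mass of a heavy block, which bounds the mass of every block. We write $\lesssim$ for inequality up to an absolute constant, and note that $J\asymp1/L$.

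**Theorem 4.2.** *The kernel $K_\infty$ is irreducible, and $\|(I-K_\infty)^{-1}h\|\lesssim WL^2\|h\|$ for every observable $h$. For every $P\ge1$,*
$$T(B_P)\gtrsim WL^2\max\{1,n^{8/3}/P\}.$$

*Proof.* **The limiting flow.** At $\alpha=\alpha^\circ$, the inner rungs carry no flow in either direction. On a rail or end rung, the two directions together carry the sum of the absolute coefficients of the square's weight, as a polynomial in $u$. This is $45J$ for the middle square and $81J$ for the others.

Now sum over the hubs. The symmetric part of the flow lies between $J$ and $81J$ on the following edges, and vanishes on all other pairs of distinct states:

- within each block, the path from the $+$ gate to column $L$ and back to the $-$ gate;
- the edges that attach the hubs;
- the edges joining gates of equal sign in consecutive blocks.

In particular, $K_\infty$ is irreducible. The two ladders that contain a block send opposite currents along its path, and these cancel. The only remaining net current has size $J$. It runs from $(i,0,+)$ to $(i+1,0,+)$ and from $(i+1,0,-)$ to $(i,0,-)$.

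**The quantum chain.** Let $\mathcal E(f,g)$ denote the Dirichlet form of the symmetric part, with $\mathcal E(g)=\mathcal E(g,g)$. Solve $(I-K_\infty)g=h$, and let $v_i$ be the average of $g$ over the two gates of block $i$. Add a constant to $g$ so that $\sum_iv_i=0$, and put $|v|^2=\sum_iv_i^2$. It suffices to bound this $g$, since centering reduces its norm.

Each block is spanned by a tree with $\mathcal O(L)$ edges, each of symmetric flow at least $J$. For $x$ in block $i$, Cauchy–Schwarz bounds $(g(x)-v_i)^2$ by $\mathcal O(L/J)$ times that tree's contribution to $\mathcal E(g)$. Thus
$$\|g\|^2\lesssim W|v|^2+WL^2\,\mathcal E(g). \tag{16}$$

To bound $|v|$, define $\gamma_0=0$ and $\gamma_i-\gamma_{i-1}=v_i$. This is consistent around the ring, and $\sum_i\gamma_i^2\le L^2|v|^2$. Take the test function
$$f(i,j,\pm)=\pm\gamma_i(1-j/L),\qquad f(c_i)=0.$$
It satisfies
$$\|f\|^2\le WL^2|v|^2,\qquad\mathcal E(f)\lesssim\frac JL\sum_i\gamma_i^2+J|v|^2\lesssim|v|^2.$$
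Separating the symmetric flow from the net current and summing by parts gives
$$\begin{aligned}
\langle f,h\rangle&=\mathcal E(f,g)-J\sum_i\gamma_i(v_{i+1}-v_{i-1})\\
&=\mathcal E(f,g)+2J|v|^2-\frac J2\sum_i(v_{i+1}-v_i)^2 .
\end{aligned}$$
The edges between gates show that $J\sum_i(v_{i+1}-v_i)^2\lesssim\mathcal E(g)$. Therefore
$$\frac{|v|^2}L\lesssim\sqrt W\,L\,|v|\,\|h\|+|v|\sqrt{\mathcal E(g)}+\mathcal E(g),$$
and so $|v|^2\lesssim WL^4\|h\|^2+L^2\mathcal E(g)$. Insert this in (16), and use $\mathcal E(g)=\langle g,h\rangle\le\|g\|\|h\|$:
$$\|g\|^2\lesssim(WL^2)^2\|h\|^2+WL^2\|g\|\|h\|.$$
This gives $\|g\|\lesssim WL^2\|h\|$.

**Barker's chain.** The kernel $B_P$ is irreducible by (2). Let $h=\cos(360^\circ i/L)$ on block $i$. This function is centered, and $\|h\|^2\ge WL/4$. We bound the flow between blocks for each kind of offset.

- At a hub, a move from the light block to the heavy block requires a heavy proposal. Its flow is at most $\min\{1,4Pn^{-8/3}\}$.
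- At a light offset other than a hub, all possible proposals lie in one block.
- At a heavy offset $z$ in block $i$, every move involves $c_{i-1}$ or $c_i$. The flow out of these hubs is at most $\nu_z^{i-1}+\nu_z^i$, which sums to $8n^{-8/3}$ over the block.

The reverse flows are equal to these, and every move changes $h$ by $\mathcal O(1/L)$. Hence
$$\langle h,(I-B_P)h\rangle\lesssim L^{-1}\min\{1,Pn^{-8/3}\}.$$
Since $B_P$ is reversible, Cauchy–Schwarz gives $T(B_P,h)\ge\|h\|^2/\langle h,(I-B_P)h\rangle$. The claimed bound follows. ∎

*Proof of Theorem 3.2.* Let $n$ be the largest odd integer with $C_0n\le Q$. Algorithm 2 is exact for every $M$, and its kernel $K$ tends to $K_\infty$ as $M\to\infty$. The state space is finite, so for large enough $M$ the kernel $K$ is irreducible and $T(K)\le2T(K_\infty)\lesssim WL^2$. Compare this with the bound on $T(B_P)$ in Theorem 4.2. ∎

## 5 Discussion

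For exact selection rules with the Tjelmeland correction, $Q$ quantum queries can be worth order $Q^{8/3}$ classical proposals and no more. Detailed balance, a convenient way to guarantee exactness, can thus have a polynomial cost on a quantum computer. For classical rules, Proposition 3.3(a) shows that its cost is at most a factor of two. Three questions remain.

First, our target is artificial, and the cancellation on the inner rungs is tuned to one proposal distribution. We do not know whether a super-quadratic gain is possible for natural models, such as the phylogenetic Ising models of Lin et al. (2023).

Second, we bound the number of queries in every iteration. A bound on the expected number would allow occasional very deep circuits, and the comparison with a single value of $P$ might then have to change.

Third, Definition 2.1 requires invariance conditional on a fresh offset. Samplers that carry momentum or quantum memory between iterations need not satisfy it, and Theorem 3.1 does not limit them.
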